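# Basins of Max-Margin Token Selection in Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Tarzanagh, Li, Zhang and Oymak proved that gradient descent on softmax attention converges to a locally-optimal max-margin direction if it starts, with large norm, in a narrow cone around that direction. A dataset can have a great many such directions. We determine which one is reached from other initializations. The answer is an explicit polygonal path that depends only on the starting point, the keys and the ranking of the token scores.

For almost all keys satisfying a pairwise acuteness condition, gradient descent with any constant stepsize stays within bounded distance of this path forever. This holds from every initialization outside a bounded-width neighborhood of finitely many hyperplanes. The path gives the limit, the order in which tokens are replaced, and the waiting times up to constant factors. Gaussian keys are acute with high probability once the dimension is logarithmic in the number of tokens, and the constant in the condition cannot be improved. For arbitrary keys we obtain a local theorem that contains the original one. For almost all keys, acute or not, we determine up to a bounded-width layer which initializations converge to the separator of the tokens they initially select.

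## 1 Introduction

Attention lets a model decide which tokens of its input to use [15]. Tarzanagh, Li, Zhang and Oymak [1] connected the training of this decision to a hard-margin SVM that separates one token of each input from the others. Their main result on general data [1, Theorem 3] concerns any *locally-optimal* choice of tokens. Gradient descent with a small stepsize converges to the corresponding SVM direction, provided that it starts far from the origin and almost parallel to that direction.

The theorem thus requires the limit to be known approximately at the start. Later global results for this model [2, 3] impose conditions under which the globally-optimal direction wins. Often, however, that direction does not exist and many local ones compete (Section 3). This leaves the following question.

> **Q:** Given the initialization, which tokens does gradient descent end up selecting, and by what route?

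We answer it for the model of [1] by means of a *swap path*. The path increases the margin of the currently selected tokens as steeply as possible. When a token of higher score becomes a nearest competitor, the path moves perpendicularly to the hyperplane on which the two tokens tie. It then swaps them and resumes. Our contributions are these.

- **Global basins (Section 2.1).** For almost all acute keys, the basins of the max-margin directions are finite unions of polyhedral cones and fill the space, up to a layer of bounded width. The cones do not depend on the loss, the stepsize or the sizes of the score gaps (Theorem 1).
- **Arbitrary data (Section 2.2).** Gradient descent follows every regular swap path from a whole cone of initializations, with any constant stepsize (Theorem 2). The case of a path consisting of a single ray gives [1, Theorem 3]. The theorem also describes the transient dynamics, which [1] lists as an open direction.
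- **The largest local basin (Section 2.3).** For almost all keys, we give a necessary and sufficient condition, outside the same kind of layer, for convergence to the separator of the initially selected tokens (Theorem 3).

Section 3 gives examples, Section 4 reviews related work, and Section 5 discusses limitations. Proofs are in the appendix.

### 1.1 Preliminaries

**Notations.** Norms are Euclidean, and $[N]=\{1,\dots,N\}$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the data, the loss and the stepsize. They never depend on the initialization.

**Problem definition.** There are $n$ inputs with $T\ge2$ tokens each. Token $r$ of input $i$ has a key $k_{ir}\in\mathbb R^d$ and a score $\gamma_{ir}\in\mathbb R$. In [1], the score is the label times the output of a fixed linear head on that token. The training risk is

$$
\mathcal L(p)=\frac1n\sum_{i=1}^n\ell\Big(\sum_{r=1}^T s_{ir}(p)\gamma_{ir}\Big),\qquad s_{ir}(p)=\frac{e^{k_{ir}\cdot p}}{\sum_{r'}e^{k_{ir'}\cdot p}}. \tag{ERM}
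$$

**Optimization.** Gradient descent (GD) is the iteration $p(t+1)=p(t)-\eta\nabla\mathcal L(p(t))$. It *converges to the direction* $q$ if $\|p(t)\|\to\infty$ and $p(t)/\|p(t)\|\to q/\|q\|$. We write $L_p$ for a Lipschitz constant of $\nabla\mathcal L$.

## 2 Global and Local Basins of Margin Maximization

We use the loss assumption of [1], in the form in which its proofs use it.

**Assumption A.** The loss $\ell$ is differentiable, and $\ell'$ is negative and locally Lipschitz.

**Definition 1 (Margins, Slacks and Rivals).** A *selection* is a vector $\alpha\in[T]^n$. Its *constraints* are the pairs $f=(i,r)$ with $r\ne\alpha_i$, and $a_f=k_{i\alpha_i}-k_{ir}$. The *margin*, *slacks* and *active set* of a point $x$ are

$$
m(x)=\min_f a_f\cdot x,\qquad \sigma_f(x)=a_f\cdot x-m(x),\qquad A(x)=\{f:\sigma_f(x)=0\}.
$$

The point $x$ *selects* $\alpha$ if $m(x)>0$. A constraint $(i,r)$ is a *rival* if $\gamma_{ir}\ge\gamma_{i\alpha_i}$.

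A selection is *feasible* if some point selects it. Its max-margin separator is then

$$
p^{\rm mm}(\alpha)=\arg\min\{\|p\|:\ a_f\cdot p\ge1\text{ for all }f\}. \tag{ATT-SVM}
$$

Following [1], $\alpha$ is *locally-optimal* if no constraint with $a_f\cdot p^{\rm mm}(\alpha)=1$ is a rival. Its separator is then called an LMM direction.

For a nonempty set $A$ of constraints, let $g(A)$ be the shortest vector in $\operatorname{conv}\{a_f:f\in A\}$.

**Lemma 1.** *Let $\alpha$ be feasible. From every point starts a polygonal curve $X(\tau)$, $\tau\ge0$, with right derivative $g(A(X(\tau)))$ and at most $2^{nT}$ edges. Along it the margin grows at rate at least $\|p^{\rm mm}(\alpha)\|^{-2}$. Its last edge is a ray in the direction $p^{\rm mm}(\alpha)$.*

We call this curve the *ascent*. It does not depend on the scores.

**Definition 2 (Swap Path).** Let $x^0=x$ select $\alpha^0$. Stage $j=0,1,\dots$ has three steps.

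1. **Ascend.** Follow the ascent of $\alpha^j$ from $x^j$ to the first point $y^j$ at which a rival $\rho=(i,r)$ is active. Put $m_j=m(y^j)$. If there is no such point, follow the ascent forever and put $J=j$ and $\alpha^\star(x)=\alpha^J$.
2. **Project.** Move in a straight line to $x^{j+1}=y^j-m_ja_\rho/\|a_\rho\|^2$.
3. **Swap.** Obtain $\alpha^{j+1}$ from $\alpha^j$ by selecting token $r$ in input $i$.

The construction is abandoned at $y^j$ unless the following two conditions hold.

- **(R1)** The constraint $\rho$ is the only active rival, and $\gamma_{ir}>\gamma_{i\alpha^j_i}$. If $F=A(y^j)\setminus\{\rho\}$ is nonempty, then $a_\rho\cdot g(F)<\|g(F)\|^2$.
- **(R2)** Every constraint $f\ne\rho$ of $\alpha^j$ has $a_f\cdot x^{j+1}>0$.

The point $x$ is *regular* if the construction is never abandoned and $\alpha^\star(x)$ is locally-optimal. The *vertices* of the path are the points $x^j$, $y^j$ and the corners of the ascents. The *clearance* $\kappa(x)$ is the least nonzero margin or slack at a vertex of the constructed path.

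Each swap raises a score, so $J\le n(T-1)$. By (R2), the only active constraint of $\alpha^{j+1}$ at $x^{j+1}$ has vector $-a_\rho$, and it is not a rival. Hence $\alpha^{j+1}$ is feasible, and its ascent begins by continuing along the line of the projection. For $R>0$, the path of $Rx$ is $R$ times the path of $x$. In particular $\kappa(Rx)=R\kappa(x)$.

We say that GD *follows the swaps* if its iterates select $\alpha^0,\dots,\alpha^J$ in consecutive blocks, apart from at most one tied iterate per swap. In that case $t_j$ denotes the first iteration that selects $\alpha^j$.

### 2.1 Global basins of the attention weights

**Assumption B (Acute Keys).** For every selection and all distinct constraints $f,f'$, we have $a_f\cdot a_{f'}<\|a_{f'}\|^2$.

Within one input, this says that any three keys form an acute triangle. The assumption holds whenever the Gram matrix of the keys differs from the identity by less than $1/4$ in every entry. Indeed, across inputs we then have $|a_f\cdot a_{f'}|<1<\|a_{f'}\|^2$. Within an input, $(k-k')\cdot(k''-k')>\frac34-\frac34=0$ for any three distinct keys.

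By Bernstein's inequality and a union bound, independent $N(0,I/d)$ keys therefore satisfy Assumption B with probability at least $1-2(nT)^2e^{-c_0d}$, where $c_0>0$ is absolute. So $d$ of order $\log(nT)$ suffices.

**Theorem 1 (Global Basins).** *The following holds for all keys outside a Lebesgue-null set. Suppose Assumptions A and B hold and the scores within each input are distinct. There is a finite union $\mathcal H$ of hyperplanes through the origin, determined by the keys and the score rankings, such that every $x\notin\mathcal H$ is regular. The selection $\alpha^\star(x)$ is constant on each component of $\mathbb R^d\setminus\mathcal H$.*

*Moreover, for every $\eta>0$ there is $C$ such that, whenever $\operatorname{dist}(p(0),\mathcal H)\ge C$:*

1. *GD converges to the LMM direction $p^{\rm mm}(\alpha^\star(p(0)))$.*
2. *Every iterate lies within distance $C$ of the swap path of $p(0)$.*
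3. *GD follows the swaps, and $|\log(t_{j+1}-t_j)-m_j|\le C$ for $0\le j<J$.*

For $p(0)\sim N(0,R^2I)$, the distance condition holds with probability $1-O(1/R)$.

Part 3 gives $\log t_{j+1}=\max_{l\le j}m_l+O(1)$. Tokens are therefore replaced in bursts. A swap at a record margin ends a long plateau, and subsequent swaps at much smaller margins take comparatively negligible time.

### 2.2 Local convergence along any regular path

For a nonempty set $B$ of constraints with linearly independent vectors, let $u_B$ be the vector in their span with $a_f\cdot u_B=1$ for all $f\in B$. The keys are in *general position* if $a_f\cdot u_B\ne1$ for every selection, every such $B$ and every $f\notin B$. Put

$$
\Delta(b)=\begin{cases}1&\text{if the keys are in general position},\\ 1+\sqrt b&\text{otherwise}.\end{cases}
$$

**Theorem 2 (Local Convergence along Swap Paths).** *Let the keys and scores be arbitrary, let Assumption A hold, and let $\eta>0$. There is a constant $C$ with the following property. Suppose $x$ is regular and*

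$$
D:=\|p(0)-x\|+\Delta(\|x\|)\le\kappa(x)/C .
$$

*Then:*

1. *GD converges to the direction $p^{\rm mm}(\alpha^\star(x))$.*
2. *There are points $\pi(t)$ advancing monotonically along the swap path of $x$ such that $\|p(t)-\pi(t)\|\le C\big(D+\Delta(\|\pi(t)\|)\big)$ for all $t$.*
3. *GD follows the swaps, and $|\log(t_{j+1}-t_j)-m_j|\le CD$ for $0\le j<J$.*

To compare with [1], let $q$ be a regular unit vector. Let $p(0)$ have norm $R$ and correlation at least $1-\mu$ with $q$. For $x=Rq$ we have $D\le\sqrt{2\mu}\,R+1+\sqrt R$ and $\kappa(x)=R\kappa(q)$. The hypothesis therefore holds for small $\mu$ and all large $R$.

If $q$ is an LMM direction, its swap path is the ray through $q$, and $q$ is regular. This recovers [1, Theorem 3] without the restriction $\eta\le1/L_p$. In general, $q$ may be far from the limit and may select different tokens.

### 2.3 The ascent decides whether the initial tokens are kept

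**Theorem 3 (Exact Local Basin).** *The following holds for all keys outside a Lebesgue-null set. Suppose Assumption A holds, the scores within each input are distinct, and $\eta\le1/L_p$. There are a finite union $\mathcal H$ of hyperplanes through the origin and a constant $C$ with the following property. Let $p(0)$ select $\alpha$ and satisfy $\operatorname{dist}(p(0),\mathcal H)\ge C$. Then GD converges to the direction $p^{\rm mm}(\alpha)$ if and only if no rival is ever active on the ascent from $p(0)$.*

Assumption B is not needed here. Local optimality inspects only the constraints active on the last ray of the ascent. Theorem 3 shows that the basin is found by inspecting those active on every edge.

## 3 Examples

**Three competing limits.** Take $d=T=2$ and $n=3$. Input $i$ has keys $(b_i,0)$ and scores $(1,0)$, where $b_1,b_2,b_3$ are unit vectors at angles of $120^\circ$. The feasible selections correspond to six sectors of $60^\circ$, centered on $\pm b_i$. The LMM directions are the three vectors $-b_i$.

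In a sector centered on $-b_i$, no swap occurs. In a sector centered on $b_i$, and off its axis, the path projects onto the nearer wall and makes one swap. Hence, for all but finitely many directions $q$ and large $R$, GD from $Rq$ converges to the direction $-b_i$ closest to $q$.

**Many limits under Assumption B.** Take $T=2$, Gaussian keys and $2\le d\le n$. Rank the two tokens of each input by an independent fair coin. By Cover's formula [14], there are almost surely $2\sum_{l<d}\binom{n-1}{l}$ feasible selections.

In general position, each has at most $d$ tight constraints in (ATT-SVM), so it is locally-optimal with probability at least $2^{-d}$. The expected number of LMM directions is thus at least $(n/2d)^{d-1}$. The best tokens form a feasible selection with probability $2^{1-n}\sum_{l<d}\binom{n-1}{l}$.

For $\log n\ll d\ll n$, Theorem 1 therefore applies with high probability, although the globally-optimal direction typically does not exist and the expected number of LMM directions is superpolynomial.

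**The constant in Assumption B is sharp.** Take $d=1$, $n=T=2$, $\ell(u)=-u$, $\eta\le1/L_p$ and any $\lambda>1$. Use keys $(1,0)$ and $(-\lambda,0)$, with scores $(1,0)$ and $(b,0)$ for some $b>0$. Then $a_f\cdot a_{f'}\le\lambda\|a_{f'}\|^2$ for all constraints. With $\varphi(p)=e^p/(1+e^p)^2$,

$$
-2\mathcal L'(p)=\varphi(p)-b\lambda\varphi(\lambda p).
$$

If $b\lambda<1$, this is positive everywhere, so $p(t)\to+\infty$. If $b\lambda>1$, it is positive near $-\infty$ and negative at $0$. The update map is nondecreasing, so GD from any very negative point then converges to a finite stationary point.

The two instances have the same keys and rankings. Up to translation and scaling, these examples form an open set of keys. Theorem 1 is therefore false if the right side of Assumption B is multiplied by any constant greater than one.

## 4 Related Work

**Implicit Regularization.** Soudry et al. [7] proved max-margin convergence for separable logistic regression. On each edge of an ascent, we use their device of shifting a ray so that exponential weights match the dual variables. Do, Jentzen and Kuckuck [8] study finite spherical length for gradient trajectories of definable potentials. That work concerns the existence of a limit direction, whereas ours identifies it.

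Steepest ascent of a concave piecewise-linear function is classical, and Lemma 1 is included for completeness. Its stability under perturbations is studied in [9], and exponential approximations of the related sweeping processes in [10]. Finite procedures that describe entire trajectories are known for diagonal linear networks at vanishing initialization [11, 12]. The additional difficulty here is that the risk contains exponentials of both signs, and a rival must be shown to take control of the dynamics (Lemma 5).

**Attention Mechanism.** The model, (ATT-SVM) and local optimality are due to [1], the closest work to ours. The theory was extended to self-attention in [2], with global results under geometric conditions and over-parameterization. Vasudeva, Deora and Thrampoulidis [3] obtain global rates for nearly orthogonal tokens with equal non-optimal scores. Julistiono, Tarzanagh and Azizan [4] prove local convergence and rates for mirror descent. Global results are also known for a convex next-token objective [5] and for a value-softmax model with free logits [6]. Slow escape from a saturated softmax was studied in [13].

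We know of no earlier result that identifies the limit, outside small cones, when several LMM directions compete.

## 5 Discussion

Away from a bounded-width layer, attention training on generic acute keys is described by a finite procedure in the keys and the score rankings. Three limitations remain. First, our constants are not explicit and may be exponentially large in the size of the dataset. Second, the layer contains all small initializations, which our theorems do not cover. Third, without Assumption B the projection may fail (R2) on an open set of directions. The last example of Section 3 shows that the outcome can then depend on the sizes of the scores, so any description of that case must use more than their ranking.

---

**Roadmap.** Appendix A expands the risk near a selection. Appendix B.1 proves Lemma 1, and B.2 compares the ascent with a smooth flow. Appendix B.3 treats the three phases of a stage, and B.4 combines them to prove Theorem 2. Appendices B.5 and B.6 prove Theorems 1 and 3.

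## A Addendum to Section 1

Fix a selection $\alpha$. Put $\bar\gamma_i=\sum_rs_{ir}\gamma_{ir}$ and $\mathcal L_\alpha=\frac1n\sum_i\ell(\gamma_{i\alpha_i})$. For $f=(i,r)$ define

$$
w_f=\tfrac1n|\ell'(\bar\gamma_i)|\,s_{ir}(\bar\gamma_i-\gamma_{ir}),\qquad c_f=\tfrac1n|\ell'(\gamma_{i\alpha_i})|(\gamma_{i\alpha_i}-\gamma_{ir}).
$$

Thus $c_f>0$ exactly when $f$ is not a rival.

**Lemma 2.** *We have $-\nabla\mathcal L(p)=\sum_fw_fa_f$ and $|w_f|\le Cs_f\le Ce^{-a_f\cdot p}$. If $m(p)\ge0$, then*

$$
w_f=e^{-a_f\cdot p}\big(c_f+O(e^{-m(p)})\big),\qquad \mathcal L(p)-\mathcal L_\alpha=\sum_fc_fe^{-a_f\cdot p}+O(e^{-2m(p)}).
$$

**Proof.** We have $\nabla\bar\gamma_i=\sum_rs_{ir}(\gamma_{ir}-\bar\gamma_i)k_{ir}$. The coefficients sum to zero, so $k_{i\alpha_i}$ may be subtracted from every key. This gives the gradient formula.

Next, $s_{ir}=s_{i\alpha_i}e^{-a_f\cdot p}$, and both $1-s_{i\alpha_i}$ and $\bar\gamma_i-\gamma_{i\alpha_i}$ are $O(e^{-m(p)})$. The expansions follow because $\ell'$ is Lipschitz on the interval spanned by the scores. ∎

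## B Addendum to Section 2

### B.1 Proof of Lemma 1

Let $g=g(A(x))$. Minimality gives $a_f\cdot g\ge\|g\|^2$ on $A(x)$. Let $A'$ be the subset on which equality holds. Then $g$ lies in the convex hull of the vectors of $A'$, so $g(A')=g$.

For small $\tau>0$, the active set of $x+\tau g$ is $A'$. It remains so until a constraint with $a_f\cdot g<\|g\|^2$ becomes active. At that moment the new convex hull contains $g$ and $a_f$, so its shortest vector is strictly shorter than $g$. Each edge therefore has a different vector $g(A)$, which bounds the number of edges.

The margin grows at rate $\|g\|^2$, and $g\cdot p^{\rm mm}\ge1$ gives the stated lower bound. On the last edge, $a_f\cdot g\ge\|g\|^2$ for all $f$. Hence $g/\|g\|^2$ satisfies the KKT conditions of (ATT-SVM). ∎

We record a consequence. By Carathéodory's theorem for cones, on each edge

$$
g=\sum_{f\in B}\lambda_fa_f,\qquad\lambda_f>0, \tag{1}
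$$

where $B$ is active along the edge and its vectors are linearly independent. Taking the inner product with $g$ gives $\sum_{f\in B}\lambda_f=1$. Also $g/\|g\|^2=u_B$.

In general position, every slack outside $B$ therefore has nonzero slope on that edge. The same holds on a projection edge, with $B=\{\rho\}$.

### B.2 Comparison with the Soft Margin

For a selection with at least one non-rival constraint, define

$$
P(p)=\sum_{f:\,c_f>0}c_fe^{-a_f\cdot p},\qquad M=-\log P,\qquad m^-(p)=\min_{f:\,c_f>0}a_f\cdot p .
$$

The function $M$ is concave, its gradient is bounded and Lipschitz, and $|M-m^-|\le C$.

**Lemma 3.** *Let $X$ be an ascent with no active rival on $[0,\tau]$. Let $u$ be absolutely continuous with $u'=\nabla M(u)+\xi$. Then, for a constant $C_1$,*

$$
\|u(\tau)-X(\tau)\|\le\|u(0)-X(0)\|+C_1\Delta(\tau)+\int_0^\tau\|\xi\| .
$$

**Proof.** *Arbitrary keys.* The velocity $X'$ is a supergradient of $m^-$ at $X$. By concavity,

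$$
(u-X)\cdot(\nabla M(u)-X')\le M(u)-M(X)+m^-(X)-m^-(u)\le C .
$$

So $E=\|u-X\|$ satisfies $E'\le C/E+\|\xi\|$ wherever it is positive. Comparison gives $E(\tau)\le(E(0)^2+2C\tau)^{1/2}+\int_0^\tau\|\xi\|$.

*General position.* Consider one edge, with $B$ and $\lambda_f$ as in (1). By linear independence, there is $\omega$ with $c_fe^{-a_f\cdot\omega}=\lambda_f$ for all $f\in B$. Only finitely many such systems occur, so we may take $\|\omega\|\le C$. Along the edge,

$$
\|\nabla M(X+\omega)-g\|\le C\sum_{f\notin B}e^{-\sigma_f(X)} .
$$

These slacks are nonnegative and affine, with nonzero slopes from a finite set. The right side therefore has integral at most $C$, however long the edge is.

Concavity gives $(u-X-\omega)\cdot(\nabla M(u)-\nabla M(X+\omega))\le0$. Hence $\|u-X-\omega\|$ grows by at most $C+\int\|\xi\|$ on the edge. Summing over the boundedly many edges proves the claim. ∎

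### B.3 The Three Phases of a Stage

Fix a regular $x$ and write $\kappa=\kappa(x)$. In this subsection, $D$ is any number with

$$
\Delta(\|x\|)\le D\le\kappa/C_*,
$$

where the large constant $C_*$ is chosen after all other constants. In particular $D\ge1$ and $\kappa\ge C_*$.

Fix a constant $\varepsilon>0$ with $\varepsilon\|a_f\|\le1/4$ for all constraints of all selections. A displacement of length at most $\varepsilon\kappa$ then changes margins by at most $\kappa/4$ and slacks by at most $\kappa/2$. We mark the following points on the path.

- Put $z^0=x$. For $j\ge1$, let $z^j$ be the point at distance $\varepsilon\kappa$ from $x^j$ on the first edge of ascent $j$. That edge is long enough because all inactive slacks at $x^j$ are at least $\kappa$. We have $m(z^j)\ge c\kappa$.
- For $j<J$, let $o^j$ be the point at distance $\varepsilon\kappa/2$ from $y^j$ on the projection edge.

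A bounded edge ends when a slack or the margin reaches zero, at a rate taken from a finite set. Its length is thus at most $C$ times the norm of its starting point. Since the number of edges is bounded, the bounded edges have total length at most $C\|x\|$.

If $\phi$ is a margin or a slack, and $\phi\ge b>0$ on a subinterval $I$ of a bounded edge, then

$$
\int_Ie^{-\phi}\le Ce^{2D-b}. \tag{2}
$$

For a nonzero slope, this follows by integration. A zero slope can occur only outside general position, and then $|I|\le C\|x\|\le CD^2$.

**Lemma 4 (Ascent).** *Suppose an iterate lies within $D$ of $z^j$, and let $X$ be the ascent from $z^j$.*

- *If $j<J$, the iterates follow $X$ within distance $CD$ and come within $CD$ of $y^j$ in at most $e^{m_j+CD}$ steps.*
- *If $j=J$, there are times $\tau_t\uparrow\infty$ with $\|p(t)-X(\tau_t)\|\le C(D+\Delta(\tau_t))$ for all later $t$.*

*All these iterates select $\alpha^j$.*

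**Proof.** If $j=0$ and $y^0=x$, there is nothing to prove. Otherwise let $\Lambda$ be a large constant, and take $C_*$ so large that $\Lambda D\le\min\{\kappa/2,m(z^j)\}$.

For $j<J$, let $\bar\tau$ be the time on the last edge at which $\sigma_\rho=\Lambda D$. Then $\|X(\bar\tau)-y^j\|\le C\Lambda D$. For $j=J$, put $\bar\tau=\infty$. By the definition of clearance, the margin and all rival slacks are at least $\Lambda D$ up to time $\bar\tau$.

Define

$$
\mathcal R(\tau)=(C_1+2)(D+\Delta(\tau)),\qquad \beta(\tau)=e^{C_2\mathcal R(\tau)}\Big(e^{-m(X(\tau))}+\sum_{f\text{ rival}}e^{-\sigma_f(X(\tau))}\Big),
$$

where $C_2=2\max_f\|a_f\|$. By increasing $\Lambda$, both the supremum and the integral of $\beta$ up to $\bar\tau$ can be made smaller than any prescribed constant:

- On bounded edges, use $\mathcal R\le CD$ and (2).
- At time $s$ along the final ray, $\mathcal R\le C(D+\sqrt s)$. The margin and the rival slacks are at least $\Lambda D+cs$ there, because $\alpha^J$ is locally-optimal.

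Number the iterates from the given one. Set $\tau_0=0$ and $\tau_{t+1}=\tau_t+\eta P(p(t))$, and let $u$ interpolate $u(\tau_t)=p(t)$ linearly. We claim that

$$
\|p(t)-X(\tau_t)\|\le\mathcal R(\tau_t)\quad\text{whenever }\tau_t\le\bar\tau. \tag{3}
$$

Assume (3) up to time $t$. For $l\le t$ we then have $e^{-m(p(l))}\le\beta(\tau_l)$. Hence $p(l)$ selects $\alpha^j$, and $\tau_{l+1}-\tau_l\le1$. Since a non-rival is active at $X(\tau_l)$, we also have

$$
\sum_{f\text{ rival}}e^{-a_f\cdot p(l)}\le C\beta(\tau_l)P(p(l)).
$$

Lemma 2 now gives

$$
\frac{-\nabla\mathcal L(p(l))}{P(p(l))}=\nabla M(p(l))+O(\beta(\tau_l)),\qquad\|p(l+1)-p(l)\|\le C\beta(\tau_l).
$$

The gradient $\nabla M$ is Lipschitz, and $\beta(\tau_l)\le C\beta(\tau)$ on $[\tau_l,\tau_{l+1}]$. Thus $u'=\nabla M(u)+\xi$ with $\|\xi\|\le C\beta$. If $\tau_{t+1}\le\bar\tau$, then $\int_0^{\tau_{t+1}}\|\xi\|\le1$, and Lemma 3 gives (3) at time $t+1$.

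While $\tau_t$ stays in a bounded part of $[0,\bar\tau]$, (3) bounds its increments from below. So $\tau_t$ comes within $1$ of $\bar\tau$ if $j<J$, and tends to infinity if $j=J$. In the first case, the number of steps is

$$
\sum_t\frac{\tau_{t+1}-\tau_t}{\eta P(p(t))}\le e^{CD}\int_0^{\bar\tau}e^{m(X(\tau))}\,d\tau\le e^{m_j+CD},
$$

since the margin grows at a rate bounded below. ∎

**Lemma 5 (Takeover).** *Let $j<J$, and suppose an iterate lies within $D$ of $y^j$. The subsequent iterates follow the segment from $y^j$ to $o^j$ within distance $CD$, selecting $\alpha^j$. They come within $CD$ of $o^j$ in at most $e^{m_j+CD}$ steps.*

**Proof.** Write $y=y^j$, and take $\rho$ and $F$ from (R1). Define

$$
P_F=\sum_{f\in F}c_fe^{-a_f\cdot p},\qquad N=|c_\rho|e^{-a_\rho\cdot p},\qquad\bar a=P_F^{-1}\sum_{f\in F}c_fe^{-a_f\cdot p}a_f .
$$

In the ball $\|p-y\|\le\varepsilon\kappa$, the margin is at least $\kappa/2$. Moreover, each $a_f\cdot p$ with $f\notin A(y)$ exceeds all those with $f\in A(y)$ by at least $\kappa/2$. Lemma 2 gives

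$$
-\nabla\mathcal L=P_F\bar a-Na_\rho+O\big(e^{-\kappa/2}(P_F+N)\big). \tag{4}
$$

We argue up to the first exit from this ball. The bounds obtained show that no exit occurs. If $F=\emptyset$, then $P_F=0$. In that case skip Step 1 and take $Q=0$ in Step 2.

**Step 1: the rival catches up within distance $CD$.** Suppose $\theta=N/P_F<1$. With $h=\eta P_F\le Ce^{-\kappa/2}$, the update is

$$
p^+-p=h\big(\bar a-\theta a_\rho+O(e^{-\kappa/2})\big).
$$

Measure time by the sum of the values of $h$. Put $g=g(F)$. By (R1), $a_\rho\cdot g=(1-\delta)\|g\|^2$ with $\delta>0$, and $\delta$ ranges over a finite set. Decompose

$$
q=p-y=\phi\,g/\|g\|^2+q^\perp,\qquad\phi=g\cdot q .
$$

Since $\bar a\cdot g\ge\|g\|^2$,

$$
g\cdot(\bar a-\theta a_\rho)\ge(1-\theta+\theta\delta)\|g\|^2\ge c. \tag{5}
$$

So $\phi$ grows at rate at least $c$. After time $O(D)$, either Step 1 has ended, or $\phi\ge0$ and $\|q\|\le CD$. Consider the second case.

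Put $\mu=\min_{f\in F}a_f\cdot q$. All constraints in $F\cup\{\rho\}$ take the same value at $y$, so the weights defining $\bar a$ are proportional to $c_fe^{-a_f\cdot q}$. We obtain

$$
\bar a\cdot q\le\mu+C,\qquad a_\rho\cdot q\ge\mu-C,\qquad\mu\le\phi. \tag{6}
$$

The first bound uses that $be^{-b}$ is bounded for $b\ge0$. The second uses $N<P_F$. The third uses $g\in\operatorname{conv}\{a_f:f\in F\}$. By (5), (6) and $\phi\ge0$,

$$
q^\perp\cdot(\bar a-\theta a_\rho)\le(1-\theta)\mu+C-(1-\theta)\phi\le C .
$$

As $\|q\|e^{-\kappa/2}\le C$, each step increases $\|q^\perp\|^2$ by at most $Ch$. After further time $\tau$, we thus have $\|q^\perp\|\le C(D+\sqrt\tau)$ and $\phi\ge c\tau$.

On the other hand, $\mu\ge\phi-C\|q^\perp\|$ and $a_\rho\cdot q\le(1-\delta)\phi+C\|q^\perp\|$. The second bound in (6) then gives $\delta\phi\le C(1+\|q^\perp\|)$. Hence $\tau\le C(D+\sqrt\tau)$, and so $\tau\le CD$.

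An iterate with $N\ge P_F$ is therefore reached without leaving the $CD$-neighborhood of $y$. In that neighborhood $h\ge e^{-m_j-CD}$, so this takes at most $e^{m_j+CD}$ steps.

**Step 2: the other constraints fade.** Suppose now that $Q=P_F/N\le1$. With $h=\eta N\le Ce^{-\kappa/2}$, the update is

$$
p^+-p=h\big(-a_\rho+Q\bar a+O(e^{-\kappa/2})\big). \tag{7}
$$

The function $\log Q$ has gradient $\nu=a_\rho-\bar a$ and bounded Hessian. Therefore

$$
\log Q^+-\log Q=h\big(-(1-Q)\,\nu\cdot a_\rho-Q\|\nu\|^2+O(e^{-\kappa/2})\big). \tag{8}
$$

For $f\in F$, condition (R2) reads $m_j(1-a_f\cdot a_\rho/\|a_\rho\|^2)>0$. It follows that $\nu\cdot a_\rho\ge c$, and so $\|\nu\|\ge c$. The right side of (8) is thus at most $-ch$.

Let $\tau$ now be the sum of the values of $h$ in Step 2. Then $Q\le e^{-c\tau}$, which gives $\sum hQ\le C$. Summing (7), we find $p=y-\tau a_\rho+O(D)$ until $\tau\|a_\rho\|$ reaches $\varepsilon\kappa/2$. Finally, $h\ge\exp(-m_j-CD+\tau\|a_\rho\|^2)$, so Step 2 takes at most $e^{m_j+CD}$ steps. ∎

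**Lemma 6 (Crossing).** *Suppose an iterate lies within $D$ of $o^j$. The subsequent iterates follow the segment from $o^j$ to $z^{j+1}$ within distance $CD$ and come within $CD$ of $z^{j+1}$. Their selection changes once, from $\alpha^j$ to $\alpha^{j+1}$, with at most one tied iterate. There are at most $e^{m_j+CD}$ steps before the change and at most $Ce^{m(z^{j+1})}$ after it.*

**Proof.** Lengthen the segment by $O(D)$ at both ends. At each of its points $X$, use the selection in force there: $\alpha^j$ before $x^{j+1}$, and $\alpha^{j+1}$ after it. The margin is $|a_\rho\cdot X|$.

Let $f$ range over the unselected tokens other than the two being exchanged. Their slacks are at least $c\kappa$ on the segment. By piecewise linearity, it suffices to check this at $o^j$, $x^{j+1}$ and $z^{j+1}$. For $f\in F$ at $o^j$, it follows from $a_f\cdot a_\rho<\|a_\rho\|^2$. All other cases follow from the definition of clearance.

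Let $p$ lie within $D+1$ of the line, with orthogonal projection $X$ on the segment. Put

$$
\zeta=a_\rho\cdot p=a_\rho\cdot X,\qquad E=e^{CD}\sum_fe^{-\sigma_f(X)} .
$$

The quantity $E$ is small when $C_*$ is large. The tokens $f$ receive total attention at most $e^{-|\zeta|}E$. The two exchanged tokens have attention ratio $e^\zeta$ and total attention at least $1/2$. The product of their weights is therefore $\asymp e^{-|\zeta|}$. Since the rival has the strictly higher score, the exact gradient formula of Lemma 2 gives

$$
p^+-p=-h\big(a_\rho+O(E)\big),\qquad h\asymp e^{-|\zeta|}.
$$

Thus $\zeta$ strictly decreases, in steps of size $\asymp e^{-|\zeta|}$. These steps are bounded for every fixed $\eta$. Since $\log E$ is Lipschitz along the line, (2) bounds the total transverse displacement by

$$
C\sum hE\le C\int E\le Ce^{CD-c\kappa}\le1 .
$$

By induction, the iterates stay within $D+1$ of the line until they pass $z^{j+1}$, which they overshoot by $O(1)$. The sign of $\zeta$ determines the selection. The step counts follow by integrating $e^{|\zeta|}$ on either side of zero. ∎

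### B.4 Proof of Theorem 2

Apply Lemmas 4, 5 and 6 in turn for $j=0,\dots,J-1$, and then Lemma 4 for $j=J$. Each application multiplies the error by a constant, and there are at most $3nT$ applications. The hypotheses of Appendix B.3 therefore hold throughout if the constant in the theorem is large enough.

This shows that GD follows the swaps. It also gives part 2. The reference points can move backward only by $O(D)$, at transitions between lemmas, and we replace them by their running maximum along the path. On the last ascent, $\tau\le C\|X(\tau)\|$ because the margin grows at least linearly.

The last ray has direction $p^{\rm mm}(\alpha^J)$, and $\Delta(\tau)=o(\tau)$. This proves part 1.

For part 3, add the step counts and use $m(z^j)\le m_j$. This gives $t_{j+1}-t_j\le e^{m_j+CD}$. Conversely, some iterate between $t_j$ and $t_{j+1}$ lies within $CD$ of $y^j$. Every point of the unit ball around it selects $\alpha^j$ and has $\|\nabla\mathcal L\|\le e^{-m_j+CD}$. Leaving that ball takes at least $e^{m_j-CD}$ steps. ∎

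### B.5 Proof of Theorem 1

**Lemma 7 (Typical Paths).** *For all keys outside a null set, the keys are in general position and the following holds for every strict ranking of the scores. There is a finite union $\mathcal H$ of hyperplanes through the origin such that, for $x\notin\mathcal H$:*

1. *The point $x$ selects some $\alpha^0$, and (R1) holds at every $y^j$ that the construction reaches.*
2. *If the construction is never abandoned, then $\alpha^\star(x)$ is locally-optimal.*
3. *The sequence of selections is constant on each component of $\mathbb R^d\setminus\mathcal H$, and $\kappa(x)\ge c\operatorname{dist}(x,\mathcal H)$.*

**Proof.** **Step 1: general position.** For $f=(i,r)\notin B$, the vector $u_B$ is nonzero and does not depend on $k_{ir}$. The equation $a_f\cdot u_B=1$ therefore defines a null set of keys. We may also assume that all keys are distinct.

Apply (1) to the last ray. In general position, the tight constraints of (ATT-SVM) are exactly those in $B$, and they are active on that ray. If no rival is ever active, the selection is thus locally-optimal. This proves part 2.

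**Step 2: polyhedral structure.** Fix the keys and the ranking. The construction makes boundedly many decisions. It finds the initial selection, the active sets and the constraint that ends each edge, and it checks (R1) and (R2).

Given the earlier decisions, each vertex is a linear function of $x$. Indeed, the velocities are fixed by the active sets, and hitting times and projections are linear. Each new decision is therefore determined by the signs of finitely many linear forms in $x$.

Collect all these forms, together with those giving margins and slacks at vertices. Let $\mathcal H$ be the union of the kernels of the nonzero ones. All decisions are constant on each component of the complement. Each nonzero form has absolute value at least $c\operatorname{dist}(x,\mathcal H)$. This proves part 3 and the uniqueness of the initial selection.

**Step 3: a rival has had no influence on the path.** Fix $x\ne0$ and the ranking, and let the keys vary. Suppose the construction reaches $y^j$, and let $\rho=(i,r)$ be a rival active there.

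Selected scores only increase, so this token was a rival in every earlier stage. It was never active in those stages, since it would then have been swapped in. Deleting it from the dataset therefore leaves the path up to $y^j$ unchanged. The construction makes sense without modification when inputs have different lengths.

If $\rho$ is the only active constraint at $y^j$, then (R1) holds. Otherwise, the margin of $y^j$ in the reduced dataset is still $m_j>0$. There are two cases.

- The point $y^j$ is a vertex of the reduced path. That path has finitely many vertices and does not depend on $k_{ir}$. Since $y^j\ne0$, the equation $k_{ir}\cdot y^j=k_{i\alpha^j_i}\cdot y^j-m_j$ confines $k_{ir}$ to finitely many affine hyperplanes.
- The point $y^j$ is interior to an ascent edge of the reduced path. Then no other rival is active, and the edge has velocity $g(F)$. The slack of $\rho$ decreases to zero along it, so $a_\rho\cdot g(F)<\|g(F)\|^2$. Hence (R1) holds.

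Thus, for each fixed $x\ne0$, (R1) fails only on a null set of keys. The sets involved are semialgebraic, hence measurable. By Fubini's theorem, for almost all keys it fails only on a null set of $x$. Its validity is constant on the open components of Step 2, so it holds on all of them. There are finitely many rankings, which completes the proof. ∎

**Proof of Theorem 1.** Under Assumption B, every $f\ne\rho$ satisfies

$$
a_f\cdot x^{j+1}=a_f\cdot y^j-m_j\frac{a_f\cdot a_\rho}{\|a_\rho\|^2}>m_j-m_j=0 .
$$

So (R2) always holds, and Lemma 7 shows that every $x\notin\mathcal H$ is regular. Apply Theorem 2 with $x=p(0)$. Here $\Delta\equiv1$, $D=1$ and $\kappa(x)\ge c\operatorname{dist}(x,\mathcal H)$. ∎

### B.6 Proof of Theorem 3

Take $\mathcal H$ from Lemma 7 and put $x=p(0)$. If the ascent meets no rival, then $x$ is regular with $\alpha^\star(x)=\alpha$, and Theorem 2 gives convergence.

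Suppose instead that it meets a rival at $y^0$. Condition (R1) holds by Lemma 7, although (R2) may fail. Lemma 4 for $j=0$, Step 1 of Lemma 5, and identities (7) and (8) use only (R1) and the clearance of the first ascent. GD therefore reaches a point within distance $C$ of $y^0$ at which $Q\le1$.

If $F=\emptyset$, then $Q=0$. Otherwise (R1) gives $\nu\cdot g(F)\le-\delta\|g(F)\|^2$, so $\|\nu\|\ge c$. For a small constant $c_1>0$, the right side of (8) is then at most $-ch$ whenever $1-c_1\le Q\le1$. After a further displacement of $O(1)$, we reach $Q<1-c_1$.

At that iterate $N\asymp e^{-m(p)}$, so Lemma 2 gives

$$
\mathcal L(p)-\mathcal L_\alpha=-N\big(1-Q+O(e^{-\kappa/2})\big)<0 .
$$

Since $\eta\le1/L_p$, the risk never increases, and its limit is strictly below $\mathcal L_\alpha$. Convergence to the direction $p^{\rm mm}(\alpha)$ would force $m(p(t))\to\infty$ and hence $\mathcal L(p(t))\to\mathcal L_\alpha$. So GD does not converge to that direction. ∎
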